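# Relative bias of bootstrap tail probabilities under a finite variance

Claude

*Autonomous unpublished manuscript*

For sub-exponential data, the bootstrap estimate of a remote tail probability of the sample mean is typically far too small. We show that its expectation behaves differently. For every distribution with finite variance, every sample size $n$ and every threshold at least one standard error above the mean, the expected bootstrap tail is at least a constant multiple of the true tail at the same threshold, up to an additive error $e^{-Ln}$. Here $L$ is arbitrary and the constant depends only on $L$. For a fixed distribution with unbounded support and large $n$, any constant below $1-2/e$ will do, and this value is best possible. Under a mild decay condition, which covers the lognormal, any constant below 1 will do. We also find the exact relative bias in the far tail for regularly varying distributions with balanced tails.

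*Keywords:* large deviations; local limit theorem; sub-exponential distribution; tail comparison; unconditional bootstrap

## 1. Introduction

Let $\mathscr X=\{X_1,\dots,X_n\}$ be a random sample with mean $\overline X$, and let $\overline X^*$ be the mean of a resample of size $n$ drawn from it with replacement. The bootstrap estimates

$$G_n(y)=P[n^{1/2}(\overline X-EX_1)>y]\qquad\text{by}\qquad \hat G_n(y)=P[n^{1/2}(\overline X^*-\overline X)>y\mid\mathscr X].$$

Hall (1990) showed that the relative error is small far into the tail when exponential moments are finite. Wood (2000) studied *sub-exponential* distributions, which have finite variance but no moment generating function on at least one side of the origin. Assuming four moments and a regular tail, he located a critical sequence $\lambda_n$. Beyond it, and while $y=o(n^{1/4})$, the ratio $\hat G_n(y)/G_n(y)$ tends to zero in probability. The bootstrap behaves as if the population were truncated at the sample extremes.

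This describes a typical sample. We ask whether the error is also a bias: how small can $E\hat G_n(y)/G_n(y)$ be? The numerator is what one obtains by pooling the bootstrap distributions of many independent samples.

Two effects compete. A large observation must be drawn twice before it moves $\overline X^*-\overline X$ as far as it moved $\overline X$, and this has probability about $1-2/e$. On the other hand, a smaller observation may be drawn many times. We prove that, for large samples from a population with finite variance and unbounded support, the factor $1-2/e$ is the most that can be lost, apart from an exponentially small term. No regularity of the tail is needed. We also prove a finite-sample version whose constant does not depend on the population.

The closest earlier result we know is that of Trashorras and Wintenberger (2014, Corollary 1.2). They show that the unconditional rate function of the bootstrapped empirical measure is at most that of the empirical measure. This compares logarithms of probabilities at scale $n$ and does not involve centring at $\overline X$. It gives no information about ratios of sub-exponential tails.

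Multiplier inequalities, such as those of Giné and Zinn (1990) and Præstgaard and Wellner (1993), lose a constant factor in the size of the deviation. The conservative bootstrap of Deng (2020) also inflates the threshold. Such a change can alter a tail probability by an unbounded factor, so it is essential here that the threshold is unchanged. Huang *et al.* (2024) develop the truncation viewpoint for rare-event estimation. Liu and Shao (2014) report from simulations that a pooled bootstrap of $t$ statistics is conservative for heavy-tailed data.

The results are stated in Section 2 and illustrated in Section 3. Section 4 contains the auxiliary results, the main one being Proposition 4.1. The theorems are proved in Section 5, and Section 6 is a short discussion.

## 2. Main results

Throughout, $X_1$ has distribution function $F$, mean zero and variance $\sigma^2\in(0,\infty)$, and $\bar F=1-F$. Let $M_i$ be the number of times $X_i$ is resampled, and put

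$$S_n=\sum_{i=1}^nX_i,\qquad S_n^*=\sum_{i=1}^n(M_i-1)X_i,\qquad \bar G_n(y)=E\hat G_n(y)=P[S_n^*>n^{1/2}y].$$

**Theorem 2.1.** *For each $L>0$ there is a constant $C$, depending only on $L$, such that for all such $F$, all $n\ge1$ and all $y>0$,*

$$G_n(y)\le C\Big(1+\frac{\sigma^2}{y^2}\Big)\{\bar G_n(y)+e^{-Ln}\}.$$

**Remark 2.1.** Neither correction can be removed. If $X_1$ equals $1-n^2$ with probability $n^{-2}$ and equals 1 otherwise, then at $y=n^{1/2}/2$ we have $G_n\ge1-1/n$, $\bar G_n\le1/n$ and $\sigma^2/y^2\le4n$. If $X_1$ is a centred Bernoulli variable with parameter $1/(2n)$, then at $n^{1/2}y=n-1$ we have $G_n>0=\bar G_n$.

For fixed $F$ we can identify the constant. Let $W+1$ be Poisson with mean 1, and write

$$\pi_j=P[W=j]=\frac{e^{-1}}{(j+1)!},\qquad b_\nu=\sum_{j\ge1}j^\nu\pi_j .$$

Thus $b_0=1-2/e$, $b_2=1-1/e$ and $b_3=1+1/e$. Consider the condition

$$\limsup_{x\to\infty}\bar F(ax)/\bar F(x)\le a^{-\nu}\qquad\text{for every }a>1, \tag{2.1}$$

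where $0/0=0$. Every distribution satisfies (2.1) with $\nu=0$.

**Theorem 2.2.** *Suppose that $F$ has unbounded support and satisfies (2.1) for some $\nu\ge0$. Let $L>0$ and $0<\gamma<\min(1,b_\nu)$. Then, for all sufficiently large $n$,*

$$\bar G_n(y)\ge\gamma\,G_n(y)-e^{-Ln}\qquad\text{for all real }y.$$

*In particular, any $\gamma<1-2/e$ is allowed for every $F$ with unbounded support.*

**Corollary 2.1.** *If, in addition, the support is unbounded above, then for every $K>0$,*

$$\liminf_{n\to\infty}\ \inf_{y\le Kn^{1/2}}\ \bar G_n(y)/G_n(y)\ge\min(1,b_\nu).$$

**Proof.** In this range $G_n(y)\ge\bar F(K)^n$. Take $L>-\log\bar F(K)$. □

**Theorem 2.3.** *Suppose that $\bar F$ is regularly varying with index $-\nu$, where $\nu>2$, and that $F(-x)/\bar F(x)\to\tau<\infty$. Then for each $\varepsilon>0$, uniformly in $y\ge n^\varepsilon$,*

$$\bar G_n(y)/G_n(y)\to b_\nu+\tau/e .$$

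**Remark 2.2.** The constant $\min(1,b_\nu)$ in Theorem 2.2 is best possible for $\nu=0$, by Section 3.1. It is also best possible for each $\nu>2$, by Theorem 2.3 with $\tau=0$ and the fact that $\bar G_n(0)/G_n(0)\to1$.

## 3. Examples

### 3.1. A lacunary distribution

Let $\xi$ take the value $x_i=2^{3^i}$ with probability $\exp(-x_i^{1/6})$ for $i\ge1$, and the value 0 otherwise. Then $X_1=\xi-E\xi$ is sub-exponential and has all moments finite. Take $n=x_{i-1}$ and $x=n^{1/2}y=n^3/2$. Call a value of $\xi$ large if it is at least $n^3$, which has probability $p\sim\exp(-n^{1/2})$. All other values are at most $n$.

With no large value in the sample, neither $S_n$ nor $S_n^*$ exceeds $x$. With exactly one, $S_n>x$, while $S_n^*>x$ if and only if that value is resampled at least twice. Two or more large values occur with probability $O(n^2p^2)$. Hence $G_n(y)\sim np\gg e^{-Ln}$ and $\bar G_n(y)/G_n(y)\to1-2/e$.

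### 3.2. The lognormal and $t$ distributions

The centred lognormal satisfies (2.1) for every $\nu$. So do the Weibull distributions, and the log-Weibull distributions with index greater than 1. The $t$ distribution with $\nu\ge3$ degrees of freedom satisfies (2.1) with that $\nu$. In all these cases the lower bound in Corollary 2.1 equals 1.

For five degrees of freedom and $y=n^\varepsilon$ with $0<\varepsilon<1/4$, Wood's results give $\hat G_n(y)/G_n(y)\to0$ in probability. By Theorem 2.3, the expectation of the same ratio tends to $E|W|^5=11+2/e$.

### 3.3. The Weibull case

There is no reverse inequality, even below the breakdown point. Let $X_1=\xi-E\xi$, where $P[\xi>u]=\exp(-u^\alpha)$ and $0<\alpha<2/3$. Take $y=n^\beta$ with

$$\frac{\alpha}{4+2\alpha}<\beta<\frac{\alpha}{4-2\alpha}.$$

By Theorem 2.5 and Corollary 2.3 of Wood (2000), $\log G_n(y)\sim-y^2/(2\sigma^2)$ and $\hat G_n(y)/G_n(y)\to1$ in probability.

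Put $x=n^{1/2}y$ and $j=\lceil x^{\alpha/(1+\alpha)}\rceil$. Chebyshev's inequality, applied to the terms of $S_n^*$ other than the first, gives for large $n$

$$\bar G_n(y)\ge\tfrac12P[M_1=j+1]\,\bar F(2x/j)\ge\exp\{-Cx^{\alpha/(1+\alpha)}\log x\}.$$

The exponent is $o(y^2)$, so $\bar G_n(y)/G_n(y)\to\infty$.

## 4. Auxiliary results

Constants $c,C>0$ may change from line to line. In Lemmas 4.1, 4.3 and 4.4 and Proposition 4.1 they depend only on the parameters named there, and not on the distribution, the sample size or the threshold.

### 4.1. Bounded summands

Let $V,V_1,V_2,\dots$ be independent, identically distributed, bounded and centred. Let $v_-$ and $v_+$ be the endpoints of their support, and let $r=v_+-v_-$. Define $\Lambda(t)=\log Ee^{tV}$ and

$$\Sigma_m=\sum_{i\le m}V_i,\qquad J_m(z)=\sup_{t\ge0}\{tz-m\Lambda(t)\},\qquad H_m(z)=\frac{e^{-J_m(z)}}{\{1+J_m(z)\}^{1/2}}.$$

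The function $J_m$ is convex, non-decreasing, and zero for $z\le0$. For $0<z<mv_+$, its slope is the solution $\theta$ of $m\Lambda'(\theta)=z$. Since $|\Lambda'''|\le r\Lambda''$,

$$\Lambda''(t)\le e^{r|t-t'|}\Lambda''(t'). \tag{4.1}$$

The first lemma is a bound of the kind studied by Talagrand (1995).

**Lemma 4.1.** *For all $m$ and $z$, $P[\Sigma_m\ge z+r]\le CH_m(z)$, where $C$ is absolute.*

**Proof.** Only $0<z<mv_+$ needs proof. Let $\theta=J_m'(z)$ and $B^2=m\Lambda''(\theta)$. By (4.1),

$$J_m(z)=m\int_0^\theta t\Lambda''(t)\,dt\le\theta^2B^2e^{\theta r}/2.$$

After exponential tilting by $\theta$, the Berry–Esseen theorem bounds the probability that $\Sigma_m$ lies in any interval of length $1/\theta$ by $C\min\{1,(1+\theta r)/(\theta B)\}$. Summing over such intervals to the right of $z+r$ gives

$$P[\Sigma_m\ge z+r]\le Ce^{-J_m(z)-\theta r}\min\{1,(1+\theta r)/(\theta B)\}\le CH_m(z).\qquad\square$$

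Next we need a local lower bound, proved by Fourier smoothing in the manner of Stone (1967). Consider a sequence of random pairs $(N,R)$, with $N$ integer-valued. Let the mean be $(m,z)$, with $m$ an integer, and let the covariance matrix $\Gamma$ be non-singular. Write $\varphi(\alpha,\beta)$ for the characteristic function of $(N-m,R-z)$, and put

$$\rho^2=\operatorname{var}(\alpha N+\beta R),\qquad B^2=\det\Gamma/\Gamma_{11}=\min_\alpha\operatorname{var}(\alpha N+R).$$

**Lemma 4.2.** *Suppose that, for some sequence $\ell>0$ and a constant $c>0$:*

*(a) $|\alpha|+\ell|\beta|\le o(1)\rho$, uniformly in $(\alpha,\beta)$;*

*(b) $\varphi-e^{-\rho^2/2}\to0$, uniformly for bounded $\rho$;*

*(c) $|\varphi|\le\exp\{-c\rho^2/\log^2(2+\rho)\}$ for $|\alpha|\le\pi$ and $\ell|\beta|\le1$.*

*Then for fixed $A>\pi$, uniformly in $v$,*

$$P[N=m,\ |R-v|\le A\ell]\ge\frac{\ell}{2\pi(\det\Gamma)^{1/2}}\Big\{(2A-2\pi)e^{-(v-z)^2/(2B^2)}-o(1)\Big\}.$$

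**Proof.** Selberg's minorant (see Vaaler 1985) is a continuous integrable function $g\le I_{[-A,A]}$ whose transform $\hat g(\beta)=\int g(u)e^{-i\beta u}du$ vanishes outside $[-1,1]$ and satisfies $\hat g(0)=2A-2\pi$. The probability is at least

$$E\Big[g\Big(\frac{R-v}{\ell}\Big);N=m\Big]=\frac{\ell}{4\pi^2}\int_{-\pi}^{\pi}\int_{-1/\ell}^{1/\ell}\hat g(\ell\beta)e^{i\beta(z-v)}\varphi(\alpha,\beta)\,d\beta\,d\alpha.$$

Change to coordinates in which $\rho$ is the Euclidean norm. By (a)–(c) and dominated convergence, we may replace $\hat g(\ell\beta)\varphi$ by $\hat g(0)e^{-\rho^2/2}$ and integrate over the plane, with error $o\{\ell(\det\Gamma)^{-1/2}\}$. The resulting Gaussian integral gives the stated bound. □

Let $T_{q,m}=\sum_{i\le q}(M_i-1)V_i$, where now $(M_1,\dots,M_q)$ records $m$ independent uniform draws from $q$ indices, independently of the $V_i$.

**Proposition 4.1.** *Given $L,\eta>0$, there are constants $K,c,n_0$ with the following property. Suppose that $n\ge n_0$, that $q,m\in[n/2,n]$, and that $P[V=v_\pm]\ge\eta/n$. If $J_m(z)\le Ln$, then*

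$$P[T_{q,m}\ge z-Kr]\ge\frac{c\,H_m(z)}{1+|q-m|}.$$

**Proof.** The case $r=0$ is trivial, so rescale to $r=1$. Write $T=T_{q,m}$, $\psi(u)=e^u-1-u$ and $h(u)=u\log u-u+1$.

*Step 1: tilting.* Let $W_i$ be independent copies of $W$, independent of the $V_i$. Put $N=\sum_{i\le q}(W_i+1)$ and $R=\sum_{i\le q}W_iV_i$. Then $T$ has the law of $R$ given $N=m$. By Stirling's formula,

$$P[N=m]\le(2\pi m)^{-1/2}e^{-\Delta},\qquad \Delta=qh(m/q)\le|q-m|.$$

Define

$$\kappa(s,t)=\log Ee^{W(s+tV)}=\log Ee^{\psi(s+tV)},\qquad J^*(z)=\sup_{s,t}\{s(m-q)+tz-q\kappa(s,t)\}.$$

Jensen's inequality gives $\kappa\ge e^{s+\Lambda(t)}-1-s$. So the expression in braces is at most

$$(um-qe^u+q)+\{tz-m\Lambda(t)\},\qquad u=s+\Lambda(t),$$

with equality when $t=0$. The first bracket has maximum $\Delta$. Therefore

$$\Delta\le J^*(z)\le\Delta+J_m(z)\qquad(z\ge0). \tag{4.2}$$

Now let $0\le z<mv_+$ and $J_m(z)\le Ln$. The same upper bound shows that the supremum is attained at some $(s,t)$, with $t=0$ if $z=0$. Since $t$ is a subgradient of the convex function $J^*$ at $z$, and $J^*(z)\ge J^*(0)$, we have $t\ge0$.

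Put $Z=s+tV$, and let $Q$ be the law obtained by tilting each pair $(W_i,V_i)$ by $e^{WZ-\kappa}$. Under $Q$, the law of $V$ has density $e^{\psi(Z)-\kappa}$ with respect to its original law. Given $V$, the variable $W+1$ is Poisson with mean $e^Z$. Stationarity gives $E_Q(N,R)=(m,z)$. Undoing the tilt, for any $u$,

$$P[T\ge u]\ge(2\pi m)^{1/2}e^{\Delta-J^*(z)}E_Q[e^{-t(R-z)};N=m,\ R\ge u]. \tag{4.3}$$

We record some properties of $Q$. Since $E_Qe^Z=m/q\in[\frac12,2]$ and $Z$ ranges over an interval of length $t$, we have $|Z|\le t+1$. Also $J^*(z)/q=E_Qh(e^Z)+E_Q\{\psi(Z)-\kappa\}$, and the last term is a relative entropy. Hence

$$E_Qh(e^Z)\le J^*(z)/q\le2L+1. \tag{4.4}$$

As $h(e^Z)\ge(Z-1)e^Z$, there is a constant $C_1$ with $E_Q[e^Z;|Z|>C_1]\le1/4$. Consequently

$$Q[|Z|\le C_1]\ge c,\qquad e^{-\kappa}\ge c,\qquad Q[W=0]\ge c. \tag{4.5}$$

In particular, the density of $V$ under $Q$ is at least $ce^{\psi(Z)}\ge c$.

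*Step 2: a reduction.* It suffices to find $K_0,c,n_0$ such that, for all $z$ as in Step 1,

$$P[T\ge z-K_0]\ge c\,e^{-K_0t}e^{\Delta-J^*(z)}\{1+J^*(z)\}^{-1/2}. \tag{4.6}$$

Indeed, given $z>K_0$ with $J_m(z)\le Ln$, apply (4.6) at $z-K_0$. Convexity and (4.2) give $J^*(z-K_0)+K_0t\le\Delta+J_m(z)$, and the proposition follows with $K=2K_0$. For $z\le K_0$, apply (4.6) at 0.

If (4.6) failed, there would be a sequence of counterexamples with $K_0\to\infty$, $c\to0$ and $n\to\infty$. After passing to a subsequence, either $t+n\operatorname{var}V$ is bounded, or one of $t$ and $n\operatorname{var}V$ tends to infinity. We prove (4.6) with fixed constants far along any such sequence.

In the bounded case, put $f(u)=(e^u-1)e^{\psi(u)-\kappa}$. Then

$$z=qE[V\{f(s+tV)-f(s)\}]=O(n\operatorname{var}V)=O(1). \tag{4.7}$$

Also $ET^2\le2n\operatorname{var}V=O(1)$. Chebyshev's inequality gives $P[T\ge z-K_0]\ge1/2$ for a fixed $K_0$, which implies (4.6).

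*Step 3: the unbounded case.* We verify Lemma 4.2 under $Q$, with $\ell=1$. If $W+1$ is Poisson with mean $\lambda$ and $|\xi|\le\pi+1$, then

$$E(1-\cos W\xi)\ge c\xi^2,\qquad\text{and}\qquad E(1-\cos W\xi)\ge c(1+\lambda)^2\xi^2\ \text{ if }\lambda|\xi|\le1. \tag{4.8}$$

For $\lambda\le4$, both follow from the event $W=-1$. For $\lambda>4$, the first follows from $|Ee^{iW\xi}|=e^{-\lambda(1-\cos\xi)}$, and the second from $P[\lambda/4\le W\le2\lambda]\ge1/4$. In addition, $EW^2\asymp(1+\lambda)^2$ and $E|W|^3\le C(1+\lambda)^3$.

Write $\xi(v)=\alpha+\beta v$ and $\xi=\xi(V)$. By Cauchy–Schwarz, $\operatorname{var}_Q(W\xi)\ge Q[W=0]E_Q(W\xi)^2$. So (4.5) gives

$$\rho^2\asymp nE_Q[(1+e^Z)^2\xi^2]\ge cn(\alpha^2+\beta^2\operatorname{var}V). \tag{4.9}$$

By (4.5), there is a point $v_0\in[v_-,v_+]$ with $|Z(v_0)|\le C_1$ and $|\xi(v_0)|\le C\rho n^{-1/2}$. The atoms at the endpoints give

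$$|\xi(v_\pm)|\le C\rho\exp\{-\psi(Z(v_\pm))/2\}. \tag{4.10}$$

Condition (a) follows from (4.9) if $n\operatorname{var}V\to\infty$. If $t\to\infty$, then $|Z|\ge t/2$ at one endpoint. There $|\xi|=o(\rho)$ by (4.10), and that endpoint is eventually at distance at least $1/4$ from $v_0$. So $|\beta|=o(\rho)$, and (a) holds again.

Put $\omega=e^{Z(v_+)}\ge1/2$ and $D=\sup e^{Z(v)}|\xi(v)|$, the supremum being over $[v_-,v_+]$. We claim that

$$D\le C\omega e^{-\omega/4}\rho. \tag{4.11}$$

If $\log\omega\le C_1+1$, this follows from (a). Otherwise $t(v_+-v_0)\ge1$. We have $n\ge nQ[V=v_+]\ge ce^{\omega/2}$, so both $|\xi(v_+)|$ and $|\xi(v_0)|$ are at most $C\rho e^{-\omega/4}$. Hence $|\beta|\le Ct\rho e^{-\omega/4}$. Now (4.11) follows from

$$e^{Z(v)}|\xi(v)|\le\omega e^{-t(v_+-v)}\{|\xi(v_+)|+|\beta|(v_+-v)\}.$$

By (a) we also have $D\le o(1)\omega\rho$, which together with (4.11) gives $D=o(\rho)$. Therefore

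$$qE_Q|W\xi|^3\le C(|\alpha|+|\beta|+D)\rho^2=o(\rho^3),$$

and Lyapunov's estimate gives (b).

For (c), let $\varphi_1=E_Qe^{iW\xi}$. Expressing $|\varphi_1|^2$ through two independent copies of $W\xi$ shows that

$$1-|\varphi_1|^2\ge Q[W=0]\,E_Q(1-\cos W\xi). \tag{4.12}$$

If $D\le1$, then (4.8) and (4.9) give $|\varphi|\le e^{-c\rho^2}$. If $D>1$, then (4.11) forces $\omega\le C\log(2+\rho)$, and

$$|\varphi|\le\exp(-cnE_Q\xi^2)\le\exp\{-c\rho^2/(1+\omega)^2\}.$$

This proves (c).

Apply Lemma 4.2 with $A=4$, integrate over $0\le v-z\le\min(B,1/t)$, and use (4.3). We obtain

$$P[T\ge z-4]\ge c\,e^{\Delta-J^*(z)-4t}(n/\Gamma_{11})^{1/2}\min\{1,1/(tB)\}.$$

Here $\Gamma_{11}\le Cne^{2t}$. Since $h(e^Z)\ge c\min(Z^2,1)$ and $|Z|\le t+1$, (4.4) gives

$$t^2B^2\le qE_Q(WZ)^2\le Ce^{3t}J^*(z).$$

Thus (4.6) holds with $K_0=7$. □

### 4.2. Reduction to bounded summands

As in Hahn and Klass (1997) and Wood (2000), we treat the largest observations separately. Fix $0<\delta\le1/8$, and write $X_i=F^{-1}(U_i)$ with $U_i$ uniform. Put

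$$p=\delta/n,\qquad p'=(\delta+\delta^2)/n,\qquad a_-=F^{-1}(p'),\qquad a_+=F^{-1}(1-p').$$

Let $X^\circ$ have the law of $\min\{\max(X_1,a_-),a_+\}$ given $p\le U_1\le1-p$. From now on

$$\mu=EX^\circ,\qquad V=X^\circ-\mu,\qquad r=a_+-a_-.$$

Proposition 4.1 applies to this $V$ with $\eta=\delta^2$.

Let $Y^+$ have the law of $X_1-\mu$ given $U_1>1-p$, and let $Y^-$ have the law of $\mu-X_1$ given $U_1<p$. These variables, and copies $Y_i^-$ of $Y^-$, are taken independent of each other and of everything else. They are non-negative, and $Y^++Y^-\ge r$. Since $|a_\pm|\le\sigma p^{-1/2}$, we have $E(Y^-)^2\le Cn\sigma^2$.

Put $d=2\delta EY^-$. Then $E[Y^-;Y^-\ge2d]\ge EY^-/2=d/(4\delta)$. Factorizing $Y^-=\min(Y^-,w)\max(1,Y^-/w)$ and using Cauchy–Schwarz gives, for $w>0$,

$$E[\min(Y^-,w)^2;Y^-\ge2d]\ge\frac{d^2}{16\delta^2\{1+E(Y^-)^2/w^2\}}. \tag{4.13}$$

For $j\ge1$ and $l\ge0$, let $E_{j,l}$ be the following event:

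- exactly one index has $U_i>1-p$, and it is resampled $j+1$ times;
- exactly $l$ indices have $U_i<p$, and none of them is resampled.

For this event put $q=n-1-l$ and $m=n-j-1$. Define $E_{0,l}$ in the same way, but with no index having $U_i>1-p$, and put $q=n-l$ and $m=n$. These events are disjoint. For $j\ge1$,

$$P[E_{j,l}]=n\binom{n-1}{l}p^{1+l}(1-2p)^q\binom n{j+1}n^{-j-1}(q/n)^m.$$

For fixed $l$ and large $n$, this is at least $c2^{-j}/(j+1)!$ whenever $j+1\le n/2$. For fixed $j\ge0$ and $l$,

$$P[E_{j,l}]\to e^{-2\delta}c_j(\delta/e)^l/l!,\qquad c_0=1,\quad c_j=\delta\pi_j\ \ (j\ge1). \tag{4.14}$$

**Lemma 4.3.** *Let $w_0=1$ and $w_k=(\delta+\delta^2)^k/(k-1)!$ for $k\ge1$. Then*

$$P[S_n\ge x]\le\sum_{k=0}^nw_kP[\Sigma_{n-k}\ge x-d-kY^+], \tag{4.15}$$

$$P[S_n^*\ge x\mid E_{j,l}]\ge(1-\delta)P[T_{q,m}+jY^++Y_1^-+\dots+Y_l^-\ge x]. \tag{4.16}$$

**Proof.** Split $-\mu=E(X_1-\mu)$ according to the value of $U_1$. The range $U_1>1-p$ contributes a non-negative amount, and $U_1<p$ contributes $-pEY^-$. The middle range contributes at least $-(p'-p)EY^-$, because $a_--X_1\le\mu-F^{-1}(p)\le Y^-$ there. Hence $n\mu\le d$.

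The probability that exactly $k$ indices have $U_i>1-p'$ is at most $(np')^k/k!$. Given these indices, the corresponding $X_i-\mu$ are stochastically smaller than $Y^+$, and the others are stochastically smaller than $V$. Bound the sum of the $k$ large terms by $k$ times their maximum, and take a union bound over the position of the maximum. This gives (4.15).

For (4.16), note that $S_n^*=\sum(M_i-1)(X_i-\mu)$. Condition on the $M_i$ and on the exceptional indices and their values. The other $q$ observations are independent, and we couple each with its clipped and centred version $V_i$. Let $\mathcal A$ be the event that none of them has $M_i>1$ and $U_i<p'$, or $M_i=0$ and $U_i>1-p'$. Its conditional probability is at least $1-\delta^2/(1-2p)\ge1-\delta$. On $\mathcal A$ we have $(M_i-1)(X_i-\mu)\ge(M_i-1)V_i$ for all these indices.

Both $\mathcal A$ and the event on the right of (4.16) are increasing in the variables $\operatorname{sign}(M_i-1)U_i$. By Harris's (1960) inequality, increasing events of independent variables are positively correlated. This gives (4.16). □

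For given $x$ and $L$, write $\Pi=P[S_n^*\ge x]+e^{-Ln}$.

**Lemma 4.4.** *Given $\delta$, $L$ and $K_1\ge0$, there are $C$ and $n_0$ such that, for $n\ge n_0$, $x>0$ and $0\le k\le n/4$,*

$$EH_{n-k}(x-d-kY^+-K_1r)\le C4^kk!\,(1+n\sigma^2/x^2)\,\Pi.$$

**Proof.** Write $J=J_{n-k}$, $H=H_{n-k}$ and $K_2=K_1+1$. We first show that

$$EH(x-(k+1)Y^+-Y^--K_2r)\le C3^kk!\,\Pi. \tag{4.17}$$

Let $\zeta=e^{-4L}/4$. Then

$$J(v)\le Ln\quad\text{implies}\quad v/(n-k)\le(1-\zeta)r. \tag{4.18}$$

To see this, take $r=1$. If $v_-\le-\zeta$, use $v/(n-k)\le v_+$. Otherwise $\Lambda(t)\le\log(1+\zeta e^t)$, and the choice $t=\log(1/\zeta)$ gives $v/(n-k)\le1/2$.

With $K$ from Proposition 4.1, choose an integer $l$ such that $l\zeta\ge K+K_2+2$. Use the event $E_{k+l+1,\,l+1}$, for which $q=n-l-2$ and $m=q-k$. Let $v$ be the argument of $H$ in (4.17). Since $Y^++Y_i^-\ge r$, (4.16) gives

$$P[S_n^*\ge x]\ge\frac{c\,2^{-k}}{(k+l+2)!}\,P[T_{q,m}\ge v+(K_2-l)r].$$

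Condition on $v$. If $J(v)>Ln$, then $H(v)\le e^{-Ln}$. Otherwise put $z=vm/(n-k)$. Then $J_m(z)\le J(v)$, and (4.18) gives $z-Kr\ge v+(K_2-l)r$. By Proposition 4.1, the conditional probability is at least $cH(v)/(1+k)$. This proves (4.17).

Now condition on $Y^+$, and redefine $v=x-d-kY^+-K_1r$. The argument of $H$ in (4.17) is $v+d-Y^+-r-Y^-$. It is enough to show that

$$H(v)\le C(k+1)^2(1+n\sigma^2/x^2)\,E[H(v+d-Y^+-r-Y^-)\mid Y^+]. \tag{4.19}$$

This is immediate if $d\le Y^++r$, if $J(v)=\infty$, or if $J(v+d)\le J(v)+1$. Exclude these cases and put $w=\max(v,0)+d$. Then $r<d$ and $x\le(k+1+K_1)w$. We claim that

$$H(v+d-u)\ge c\,d^{-2}\min(u,w)^2H(v)\qquad(u\ge2d). \tag{4.20}$$

If $v\le d$, this follows from monotonicity. Suppose that $v>d$. Since $J(v+d)>J(v)+1$, we have $(n-k)\Lambda'(1/d)\le v+d\le2v$. By (4.1), $\Lambda''$ varies by at most a factor $e$ on $[0,1/d]$. Hence $(n-k)\Lambda'(t_0)\le v/2$ for $t_0=1/(4ed)$, and $J$ has slope at least $t_0$ on $[v/2,v]$. Thus

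$$H(v+d-u)\ge\exp\{t_0\min(u,w)/4\}H(v),$$

which gives (4.20). Finally, put $u=Y^-$ in (4.20) and apply (4.13) to obtain (4.19). □

For the last lemma, fix $F$ with unbounded support, fix $\delta$, and let $n\to\infty$. Finiteness of the variance gives

$$r\to\infty,\qquad r+d=o(n^{1/2}),\qquad E(Y^\pm)^2=o(n),\qquad\mu\to0.$$

Also $V$ converges in law to $X_1$, with $V^2$ uniformly integrable. In particular $E|V|^3=o(r)$. Put $\Psi(z)=P[\Sigma_n\ge z]$.

**Lemma 4.5.** *Fix $\Theta>0$ and the non-negative integers $n-q$ and $n-m$. Uniformly in $z\le\Theta n/r$,*

$$P[\Sigma_m\ge z]\sim\Psi(z),\qquad P[T_{q,m}\ge z]\ge\{1-o(1)\}\Psi(z).$$

*In the same range, $J_m'(z)\sim z/(n\sigma^2)$ for $z>0$, and*

$$\Psi(z)\sim\sigma(n/2\pi)^{1/2}z^{-1}e^{-J_n(z)}\qquad\text{if }z/n^{1/2}\to\infty. \tag{4.21}$$

**Proof.** For $0\le t\le C/r$, the variable $e^{tV}$ is bounded and tends to 1 in probability. So $\Lambda''(t)\to\sigma^2$ uniformly, and $\theta=J_m'(z)\sim z/(n\sigma^2)$. Also $0\le J_m(z)-J_n(z)\le(n-m)\Lambda(\theta)\to0$.

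If $z/n^{1/2}$ is bounded above, the assertions follow from the central limit theorem, applied to $T_{q,m}$ conditionally on the $M_i$. So let $z/n^{1/2}\to\infty$. After tilting by $\theta$, the Berry–Esseen error for $\Sigma_m$ is $o(rn^{-1/2})=o\{1/(\theta n^{1/2})\}$. The usual tilting identity then shows that $P[\Sigma_m\ge z]$ is asymptotic to the right side of (4.21).

For $T_{q,m}$, use Step 1 of Proposition 4.1 without rescaling $V$. We have $J^*(z)=O(n/r^2)$, so (4.4) and (4.5) give $E\min(Z^2,1)=O(r^{-2})$. The limit law of $V$ is non-degenerate, so this expectation is at least $c\min(s^2+t^2,1)$. Hence $|s|+t=O(1/r)$.

Thus $Z$ is bounded and tends to zero in probability. Uniform integrability gives $\Gamma/n\to\operatorname{diag}(1,\sigma^2)$, and the identity in (4.7) gives $t\sim z/(n\sigma^2)$.

Take $\ell=r^{1/2}$ in Lemma 4.2. Condition (a) is clear, and (b) follows from $E_Q|WV|^3=O(r)$. For (c), (4.8) and (4.12) give

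$$1-|\varphi_1|^2\ge cE[\xi^2;|V|\le\ell]\ge c(\alpha^2+\beta^2).$$

Multiply the conclusion of Lemma 4.2 by $e^{-t(v-z)}$ and integrate over $v\ge z+A\ell$. Since $t\ell\to0$ and $tB\to\infty$,

$$E_Q[e^{-t(R-z)};N=m,\ R\ge z]\ge\frac{1-\pi/A-o(1)}{2\pi n\sigma t}.$$

Use (4.2) and (4.3), and let $A\to\infty$. □

It follows from (4.21) and the central limit theorem that, for $z\le\Theta n/r$ and $0\le u=o(n^{1/2})$,

$$\log\frac{\Psi(z)}{\Psi(z+u)}=\{1+o(1)\}\frac{u\max(z,0)}{n\sigma^2}+o(1). \tag{4.22}$$

## 5. Proofs of theorems

Put $x=n^{1/2}y$. We prove Theorems 2.1 and 2.2 for the events $S_n\ge x$ and $S_n^*\ge x$. The stated versions follow by letting the threshold decrease to $x$.

**Proof of Theorem 2.1.** Take $\delta=1/8$. By Lemmas 4.1 and 4.4, for large $n$ the $k$th term of (4.15) is at most

$$C(k+1)\{4(\delta+\delta^2)\}^k(1+\sigma^2/y^2)\,\Pi\qquad(k\le n/4). \tag{5.1}$$

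These bounds are summable, and $\sum_{k>n/4}w_k=o(e^{-Ln})$. This proves the theorem for $n\ge n_0(L)$. Smaller $n$ are covered by taking $C\ge e^{Ln_0}$. □

**Proof of Theorem 2.2.** For $y\le\sigma$, the result follows from the central limit theorem for $S_n$ and $S_n^*$. So let $y\ge\sigma$. Choose $\gamma'\in(\gamma,1)$ and $j_0\ge2$ such that $\sum_{j=1}^{j_0}j^\nu\pi_j>\gamma'$.

Let $\delta$ be small and put $\epsilon=\delta^{1/4}$. We choose $k_0$, then $\Theta$, and finally take $n$ large. Constants implied by $O(\epsilon)$ or $O(\delta)$ depend only on $j_0$. Write

$$z_k=x-d-kY^+,\qquad P_k=E\Psi(z_k),\qquad z_*=\Theta n/r.$$

*Step 1: negligible terms.* By (5.1), which holds for any fixed $\delta\le1/8$, we can choose $k_0\ge2j_0$ so that the terms of (4.15) with $k>k_0$ sum to at most $\delta\Pi$.

Let $k\le k_0$, $n-k\le m\le n$ and $z\ge z_*$. By Lemma 4.1 and the bound $\Lambda(t)\le tr$,

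$$P[\Sigma_m\ge z]\le CH_{n-k}(z-(k_0+1)r)\le Ce^{-\Theta/(4\sigma^2)}H_{n-k}(z-(k_0+2)r).$$

The last inequality holds because $r=o(z_*)$ and, by Lemma 4.5, $J_{n-k}$ has slope at least $\Theta/(4\sigma^2r)$ beyond $z_*/2$. By Lemma 4.4, we can therefore choose $\Theta$ so that

$$\sum_{k\le k_0}E\max_{n-k\le m\le n}P[\Sigma_m\ge\max(z_k,z_*)\mid Y^+]\le\delta\Pi. \tag{5.2}$$

With (4.15) and Lemma 4.5, this gives

$$P[S_n\ge x]\le\{1+o(1)\}\sum_{k\le k_0}w_kP_k+2\delta\Pi. \tag{5.3}$$

*Step 2: the lower bound.* We claim that, for small $\delta$, large $n$ and all $z\le z_*$,

$$\Psi(z)\le e^{2\epsilon}\Psi(z+d)+(\delta/e)E\Psi(z+d-Y^-). \tag{5.4}$$

Put $\theta=z/(n\sigma^2)$. If $z/n^{1/2}$ is bounded above, or if $\theta d\le\epsilon$, the first term suffices by (4.22). Otherwise we may suppose that $z/n^{1/2}\to\infty$ and $\theta d>\epsilon$. For $u\ge2d$, Lemma 4.5 gives

$$\frac{\Psi(z+d-u)}{\Psi(z)}\ge\frac{\Psi(z-\min(u,z)/2)}{\Psi(z)}\ge\tfrac12e^{\theta\min(u,z)/5}\ge\frac{\theta^2\min(u,z)^2}{100}.$$

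By (4.13) and $E(Y^-)^2=o(z^2)$, the second term of (5.4) is at least $\epsilon^2\Psi(z)/(1700e\delta)$. This exceeds $\Psi(z)$ for small $\delta$, which proves the claim.

Apply (5.4) to $z_j$ when $z_j\le z_*$, and use (5.2) otherwise. By Lemma 4.5 with $2\Theta$ in place of $\Theta$, together with (4.14) and (4.16), the two terms of (5.4) are controlled by the events $E_{j,0}$ and $E_{j,1}$ respectively. Summing over these disjoint events gives

$$P_0+\delta\sum_{j=1}^{k_0}\pi_jP_j\le\{1+O(\epsilon)\}\Pi. \tag{5.5}$$

For $k\ge2$ we have $w_k/\pi_k=ek(k+1)(\delta+\delta^2)^k=O(\delta^2)$, uniformly in $k$. So (5.3) and (5.5) imply

$$P[S_n\ge x]\le P_0+\delta P_1+O(\delta)\Pi. \tag{5.6}$$

*Step 3: a single large observation.* Let $y_0=F^{-1}(1-p)-\mu$, so that $Y^+\ge y_0$ and $y_0=o(n^{1/2})$. Put $u_0=j_0y_0$. For $u\ge u_0$ and $j\le j_0$ we have $P[jY^+>u]=\bar F(u/j+\mu)/p$.

If $F$ is unbounded above, then $y_0\to\infty$ and $\mu\to0$. So (2.1) gives, for large $n$,

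$$\gamma'P[Y^+>u]\le\sum_{j=1}^{j_0}\pi_jP[jY^+>u]\qquad(u\ge u_0).$$

If $F$ is bounded above, the left side vanishes for large $n$, so the inequality still holds. Integrate it against the non-decreasing function $u\mapsto\Psi(x-d-u)$. With $z^\circ=x-d-u_0$, we obtain

$$\gamma'P_1\le\Psi(z^\circ)+\sum_{j=1}^{j_0}\pi_jP_j. \tag{5.7}$$

If $z^\circ>z_*$, then $\Psi(z^\circ)\le\delta\Pi$ by (5.2), since $z^\circ\ge z_{j_0}$. Otherwise apply (4.22) with $u=u_0$, at $z^\circ$ and at $z^\circ-u_0$. If the first ratio exceeds $\delta^{-1/2}$, then the second exceeds $\delta^{-1/4}$ for large $n$. Hence

$$\Psi(z^\circ)\le\delta^{-1/2}\Psi(z^\circ+u_0)+\delta^{1/4}\Psi(z^\circ-u_0)\le\delta^{-1/2}P_0+\delta^{1/4}P_{2j_0}.$$

In either case $\delta\Psi(z^\circ)=O(\epsilon)\Pi$, by (5.5). Combining (5.5)–(5.7) gives $\gamma'P[S_n\ge x]\le\{1+O(\epsilon)\}\Pi$. For small enough $\delta$, this implies $\gamma P[S_n\ge x]\le\Pi$. □

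**Proof of Theorem 2.3.** Here $x\ge n^{1/2+\varepsilon}$. Put $R_i=(M_i-1)X_i$. Potter's bounds give $P[jX_1>x]\le C|j|^{\nu+1}\bar F(x)$ for all integers $j\ge-1$. The variable $M_1-1$ converges in law to $W$, with all moments bounded. Hence, for fixed $\eta\in(0,1)$,

$$P[R_1>x]\sim(b_\nu+\tau/e)\bar F(x),\qquad P[R_1>\eta x,\ R_2>\eta x]=O\{\bar F(x)^2\}.$$

If $S_n^*>x$, then one of the following occurs:

- some $R_i$ exceeds $(1-\eta)x$;
- two of the $R_i$ exceed $\eta x/K$;
- some $n-1$ of the $R_i$ are all at most $\eta x/K$ and have sum at least $\eta x$.

The second event has probability $o\{n\bar F(x)\}$. For the third, recall the Fuk–Nagaev inequality (see Nagaev 1979). For independent centred variables with total variance $B^2$, the probability that all are at most $u$ and their sum is at least $Ku$ is at most $\{eB^2/(Ku^2)\}^K$. Apply this given the $M_i$, and use $E\{\sum(M_i-1)^2\}^K=O(n^K)$. The third event then has probability $O\{n(n/x^2)^K\}$, which is $o\{n\bar F(x)\}$ for large $K$.

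Conversely, Chebyshev's inequality given the $M_i$ shows that

$$P\Big[R_1>x,\ \Big|\sum_{i\ge2}R_i\Big|>\eta x\Big]=O\{\bar F(x)\,n/x^2\}=o\{\bar F(x)\}.$$

Bonferroni's inequality therefore gives

$$P[S_n^*>x]\ge nP[R_1>(1+\eta)x]-o\{n\bar F(x)\}.$$

Letting $\eta\to0$ yields $\bar G_n(y)\sim(b_\nu+\tau/e)\,n\bar F(x)$. The same argument with $R_i=X_i$ gives the classical relation $G_n(y)\sim n\bar F(x)$. □

## 6. Discussion

The underestimation found by Wood (2000) comes from the skewness of $\hat G_n(y)$ as an estimator. Rare samples make up the deficit to within a constant factor, and in the usual sub-exponential examples they make it up in full. Section 3.3 shows that they can also dominate the expectation while the typical estimate is still accurate.

These are statements about expectations. They do not imply that a confidence interval computed from one sample is conservative.

The constant in Theorem 2.1 is not explicit, and it would be useful to know how it grows with $L$. We have not determined the best asymptotic constant for populations with bounded support, or shown that $b_\nu$ is best possible when $0<\nu\le2$. We also do not know whether a comparable inequality holds for the studentized mean.
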